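# The Exact Price of Distribution-Free Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated classifier is often required to be fair with probability $1-\delta$, whatever the client distributions and sample sizes. Existing finite-sample results determine the accuracy cost of this requirement at best as a worst-case rate. We determine it for equality of opportunity at each individual federation, including the leading constant. Under a bounded-density condition, with $n$ equally weighted records and at least two per client, the best error attainable with probability $1-\beta$ is the fair Bayes error at tolerance $\alpha-(z_\delta+z_\beta)\sigma_*$, up to $O(n^{-2/3}\log n)$. Here $z_\delta,z_\beta$ are normal quantiles and $\sigma_*$ is a within-client standard error. Given an accurate score, a one-round algorithm attains this value, and its fairness guarantee holds at every sample size. No procedure with that guarantee does better at any such federation, and the exponent $2/3$ is optimal. We also locate the smallest tolerance that permits consistency, and show that one record per client is not enough.

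## 1 Introduction

Federated learning fits one model to data held by many clients, which may be small and very different from each other. When the model makes decisions about people, one would like to certify group fairness without modelling these clients.

Yin, Wang, Huang, Yao and Zhang (2024) proposed the post-processing method FedFaiREE for this purpose. Their main result, Theorem 4.2, has three limitations. Its fairness confidence $(1-\delta)^N$ decays with the number $N$ of candidate classifiers. Its accuracy bound does not vanish if client sizes stay bounded. It also has no matching lower bound.

For centralized i.i.d. data, Hou and Zhang (2024) have since obtained finite-sample fairness with an excess risk that is minimax optimal up to logarithms. A minimax rate does not say what the guarantee costs at a given federation, or whether heterogeneity raises that cost.

We answer both questions. Let $R^*(\alpha)$ be the fair Bayes error at tolerance $\alpha$. Among procedures that are always fair with probability $1-\delta$, the smallest $(1-\beta)$-quantile of the error is
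$$R^*\big(\alpha-(z_\delta+z_\beta)\sigma_*\big)+O(n^{-2/3}\log n).\tag{1}$$
Only variation within clients enters $\sigma_*$. With equally weighted records, heterogeneity can therefore only lower the leading term. It can reduce the excess error from order $n^{-1/2}$ to $O(n^{-2/3}\log n)$.

We make three contributions.

1. We give a one-round algorithm that is fair with probability $1-\delta$ for all distributions, scores and client sizes. It attains (1) when the score is accurate (Theorem 4.1).
2. We prove the matching lower bound at each federation, even for procedures that pool the data and are designed for that federation (Theorem 4.3). The exponent of the remainder is optimal (Proposition 4.5).
3. We show that consistency has a sharp threshold at a tolerance of $z_{\delta/2}$ standard errors, and that (1) needs two records per client (Section 5).

### 1.1 Additional Related Work

**Centralized post-processing.** Zeng, Dobriban and Cheng (2022) derived the fair Bayes classifier. FaiREE (Li, Zou and Zhang, 2022) certifies fairness through order statistics. Zeng, Cheng and Dobriban (2024) and Hou and Zhang (2024) prove minimax rates. A second-order dependence on the score error, which we also obtain, is familiar from such plug-in analyses (Audibert and Tsybakov, 2007).

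**Federated post-processing.** Besides FedFaiREE, the closest work is that of G. Xue and Yu (2026). They bound a fairness-aware excess risk under differential privacy, with identically distributed servers.

**Gaussian calibration.** Building on Lam (2019), S. Xue, Sun and Yurochkin (2022) tighten a constraint by $z_\delta$ standard errors. They obtain a Gaussian limit of the kind underlying (1), for smooth parametric i.i.d. problems and with an asymptotic guarantee. For one bounded i.i.d. mean, Romano and Wolf (2000) and Austern and Mackey (2022) give confidence bounds that are both finite-sample valid and efficient.

**Borrowed techniques.** Using monotonicity in place of a union bound follows Bates et al. (2021). Randomly shifted rounding comes from replicable learning (Impagliazzo et al., 2022). The within-stratum variance, and its estimation from two units per stratum, are classical (Cochran, 1977). Our lower bounds adapt the classical efficiency argument by exponential tilting and the Neyman–Pearson lemma.

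## 2 Preliminaries

A record is $Z=(X,A,Y)$, with sensitive attribute $A\in\{0,1\}$ and label $Y\in\{0,1\}$. The test distribution is $P$, and $\eta(x,a)=P(Y=1\mid X=x,A=a)$. Put $I_a=\mathbb 1\{Y=1,A=a\}$ and $\rho_a=\mathbb E I_a$. We always take $\rho=\min(\rho_0,\rho_1)>0$, so that true positive rates are defined.

**Definition 2.1** (Classifier). A classifier is a measurable function $\phi(x,a)\in[0,1]$, the probability of predicting $1$. Its error is $R(\phi)=\mathbb E[\eta-(2\eta-1)\phi]$.

**Definition 2.2** (Equality of opportunity; Hardt, Price and Srebro, 2016). Let $\mu_a(\phi)=\mathbb E[\phi\mid I_a=1]$. The disparity, called DEOO by Yin et al., is $\Delta(\phi)=\mu_1(\phi)-\mu_0(\phi)$. We call $\phi$ *fair* if $|\Delta(\phi)|\le\alpha$, and write $R^*(\alpha)$ for the least error of a fair classifier.

**Notation.** $\bar\Phi$ is the standard normal tail, and $\bar\Phi(z_p)=p$. We set
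$$d(\phi,\phi')=\sum_a\mathbb E\big[|\phi-\phi'|\bigm| I_a=1\big],\qquad F(s)=\sup_{a,c}P(c\le\eta\le c+s\mid I_a=1).$$
For $\lambda\in[-\rho_0,\rho_1]$, let
$$c_1^\lambda=\frac1{2-\lambda/\rho_1},\qquad c_0^\lambda=\frac1{2+\lambda/\rho_0},\qquad\phi^\lambda=\mathbb 1\{\eta>c_A^\lambda\}.$$
Since $R(\phi)+\lambda\Delta(\phi)=\mathbb E[\eta-(\eta/c^\lambda_A-1)\phi]$, we have
$$\Gamma_\lambda(\phi):=(R+\lambda\Delta)(\phi)-(R+\lambda\Delta)(\phi^\lambda)=\mathbb E\big[|\eta/c_A^\lambda-1|\,|\phi-\phi^\lambda|\big]\ge0.\tag{2}$$

Suppose $F(0)=0$. Then $\Delta(\phi^\lambda)$ is continuous and nonincreasing in $\lambda$. It is nonnegative at $-\rho_0$ and nonpositive at $\rho_1$, and $d(\phi^\lambda,\phi^{\lambda'})=|\Delta(\phi^\lambda)-\Delta(\phi^{\lambda'})|$.

Let $\lambda_\alpha$ be the $\lambda$ of least modulus for which $\phi^\lambda$ is fair, and put $\phi^*_\alpha=\phi^{\lambda_\alpha}$. Then $\Delta(\phi_\alpha^*)$ is $\Delta(\phi^0)$ clipped to $[-\alpha,\alpha]$. By (2), $\phi^*_\alpha$ is the fair Bayes classifier, and
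$$R(\phi)\ge R^*(\alpha)+|\lambda_\alpha|\,(\alpha-|\Delta(\phi)|)\quad\text{for all }\phi.\tag{3}$$
Thus $R^*$ is convex, nonincreasing and $1$-Lipschitz.

## 3 Enabling Fair Federated Learning at the Exact Price

**Assumption 3.1.** Client $i\in[S]$ holds $n_i\ge1$ records $Z_{ij}\sim P_i$, and all records are independent. The test distribution is $P=\sum_i\pi_iP_i$, with known weights $\pi_i$.

We call $(P_1,\dots,P_S)$ a *federation*, and put
$$w_i=\pi_i/n_i,\qquad w=\max_iw_i,\qquad m=\rho/w.$$
Equally weighted records correspond to $\pi_i=n_i/n$, in which case $w=1/n$.

### 3.1 Problem formulation

Fix $\alpha\in(0,1]$ and $\delta\in(0,1/2)$. A *procedure* is a possibly randomized map from the records to a classifier $\hat\phi$. It is *valid* if, at every federation with the given $(\pi_i,n_i)$, its output is fair with probability at least $1-\delta$. We measure its accuracy at a federation by
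$$q_\beta(\hat\phi)=\inf\{x:\mathbb P(R(\hat\phi)\le x)\ge1-\beta\}.$$

Our procedure post-processes a fixed score $f(x,a)\in[0,1]$. Given a resolution $h\in(0,1/2]$, let $\tilde f=h\lfloor f/h\rfloor$. For $\kappa>0$ and $t\in[-1/\kappa,1]$, define the path
$$\phi_t(x,a)=\min\Big\{1,\frac{(\tilde f(x,a)-c_a(t))_+}{h}\Big\},\qquad c_1(t)=\frac1{2-t},\quad c_0(t)=\frac1{2+\kappa t}.\tag{4}$$
These are threshold rules that randomize on at most one score bin per group. As $t$ grows, $\phi_t(\cdot,1)$ decreases to $0$ and $\phi_t(\cdot,0)$ increases from $0$. Hence, under any distribution, $\Delta(\phi_t)$ is continuous, nonincreasing and has a zero.

### 3.2 Candidate set construction with the within-client variance

Write $\hat{\mathbb E}g=\sum_{i,j}w_ig(Z_{ij})$, an unbiased estimate of $\mathbb Eg$. The influence function of the disparity is
$$\psi_\phi=\frac{(\phi-\mu_1(\phi))I_1}{\rho_1}-\frac{(\phi-\mu_0(\phi))I_0}{\rho_0}.$$
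We define $\hat\rho_a,\hat\mu_a,\hat\Delta,\hat d,\hat m,\hat\psi_\phi$ by replacing $\mathbb E$ with $\hat{\mathbb E}$. With $s_i^2(g)$ the unbiased sample variance of $g$ at client $i$, let
$$\|g\|_n^2=\sum_{i:n_i\ge2}\frac{\pi_i^2}{n_i}s_i^2(g)+\sum_{i:n_i=1}\pi_i^2g(Z_{i1})^2,\qquad\hat\sigma(\phi)=\|\hat\psi_\phi\|_n,\qquad\sigma(\phi)^2=\mathbb E\|\psi_\phi\|_n^2.$$
We always have $\sigma(\phi)^2\ge\operatorname{Var}(\hat{\mathbb E}\psi_\phi)$. If all $n_i\ge2$, equality holds, and
$$\sigma(\phi)^2=\sum_i\frac{\pi_i^2}{n_i}\operatorname{Var}_{P_i}(\psi_\phi).\tag{5}$$

Let $\ell=\log(40/(\delta h^3))$, $r=\sqrt{\ell/m}$ and $\hat r=\sqrt{\ell/\hat m}$. For a critical value $\hat z$, the candidate set is
$$K=\big\{t:\ |\hat\Delta(\phi_t)|+\hat z\hat\sigma(\phi_t)+120\hat r^2\le\alpha\big\}.\tag{6}$$
No correction for the size of $K$ is needed, because the confidence limits are almost monotone along the path.

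**Proposition 3.2.** If $\hat m>0$, $s\le t$ and $|z|\le\sqrt{2\ell}$, then
$$\hat\Delta(\phi_t)+z\hat\sigma(\phi_t)\le\hat\Delta(\phi_s)+z\hat\sigma(\phi_s)+\hat r^2.$$

An unfair candidate therefore forces a confidence limit to fail at a nonrandom point, where the true disparity equals $\pm\alpha$.

### 3.3 Selection of the threshold

If $\kappa$ is close to $\kappa^*=\rho_1/\rho_0$, each point of the path is nearly optimal for its own disparity.

**Proposition 3.3.** Suppose $|f-\eta|\le\epsilon_0$, $|\log(\kappa/\kappa^*)|\le h+3.1r$ and $\epsilon:=\epsilon_0+3h+r\le\rho/4$. For each $t$ there is $\lambda\in[-\rho_0,\rho_1]$ with $\operatorname{sgn}\lambda=\operatorname{sgn}t$ such that
$$d(\phi_t,\phi^\lambda)\le2F(2\epsilon),\qquad\Gamma_\lambda(\phi_t)\le\zeta:=8\epsilon F(2\epsilon)/\rho.$$

We therefore move away from $t=0$ only as far as (6) requires. We estimate $\kappa^*$ from the same records and round the estimate to a randomly shifted grid, which makes sample splitting unnecessary.

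**Algorithm 1.** *Input:* $f,\alpha,\delta,h$ and $(\pi_i,n_i)_{i\in[S]}$.

*Client side.* For each group, send the histogram of $\tilde f$ over the local records with $Y=1$.

*Server side.*

1. If $\hat m<120\ell$, output $\hat\phi\equiv0$.
2. Draw $U$ uniformly from $[0,h)$. Let $\log\kappa$ be the largest point of $U+h\mathbb Z$ not exceeding $\log(\hat\rho_1/\hat\rho_0)$.
3. Put $\hat\delta=\delta(1-h)/(1+7\hat r/h)$ and $W=2\hat r+120\hat r^2$. Take $\hat z=z_{\hat\delta}$ if $\alpha\ge3W$, and $\hat z=z_{\hat\delta/2}$ otherwise.
4. Search $t\ge0$ if $\hat\Delta(\phi_0)\ge0$, and $t\le0$ otherwise. Let $\hat t$ be the point of $K$ on that side nearest to $0$.
5. Output $\hat\phi=\phi_{\hat t}$, or $\hat\phi\equiv0$ if there is no such point.

Since $\hat\psi_{\phi_t}$ vanishes when $Y=0$, the histograms determine everything the server needs. Client $i$ sends one message of $O(h^{-1}\log(n_i+1))$ bits.

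## 4 Theoretical Guarantees

When $F(0)=0$, write
$$\sigma_*=\sigma(\phi^*_\alpha),\qquad\alpha'=\alpha-(z_\delta+z_\beta)\sigma_*.$$

**Theorem 4.1.** Under Assumption 3.1, the output $\hat\phi$ of Algorithm 1 has the following properties.

(1) For every score, federation and choice of client sizes, $|\Delta(\hat\phi)|\le\alpha$ with probability at least $1-\delta$.

(2) Suppose $F(0)=0$, $|f-\eta|\le\epsilon_0$ and $\alpha\ge7r+430r^2$. Let $\epsilon=\epsilon_0+3h+r$. For each $\beta\in[\delta h,1/2]$, with probability at least $1-\beta$,
$$R(\hat\phi)\le R^*(\alpha')+C\Big(\frac{\epsilon F(2\epsilon)}{\rho^2}+r\sqrt{F(2\epsilon)}+\frac{r^2}h\Big),\tag{7}$$
where $C$ is an absolute constant.

The converse uses the following condition. It holds under the continuous-density hypothesis of Yin et al., and concerns only the mixture.

**Assumption 4.2.** $F(s)\le Ls$ for all $s\ge0$.

**Theorem 4.3.** Let Assumptions 3.1 and 4.2 hold, with all $n_i\ge2$, $\beta\in(0,1/2]$ and $\alpha'\ge0$. Then every valid procedure satisfies
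$$q_\beta(\hat\phi)\ge R^*(\alpha')-Cw^{2/3},$$
where $C$ depends only on $\rho,L,\delta,\beta$.

No worst case is taken in this statement. The procedure may even be designed with full knowledge of the federation at which it is evaluated.

**Corollary 4.4.** Fix $\alpha,\delta,\rho,L$ and $\beta\in(0,1/2]$. Let Assumptions 3.1 and 4.2 hold, with $w$ small enough. If $|f-\eta|\le\epsilon_0$, Algorithm 1 with $h=w^{1/3}$ satisfies
$$q_\beta(\hat\phi)\le R^*(\alpha')+O\big(\epsilon_0^2+w^{2/3}\log(1/w)\big).$$
If all $n_i\ge2$, then, uniformly over federations,
$$\inf_{\text{valid }\hat\phi}q_\beta(\hat\phi)=R^*(\alpha')+O\big(w^{2/3}\log(1/w)\big).$$

Algorithm 1 does not use $\beta$, so it is optimal for all these quantiles at once. To first order, the excess over $R^*(\alpha)$ is $(z_\delta+z_\beta)\sigma_*$ times the absolute left slope of $R^*$ at $\alpha$. When this term has order $n^{-1/2}$, a score error $\epsilon_0=o(n^{-1/4})$ suffices to attain it.

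For $\pi_i=n_i/n$ and $\psi=\psi_{\phi_\alpha^*}$, formula (5) reads
$$n\sigma_*^2=\operatorname{Var}_P(\psi)-\sum_i\pi_i(\mathbb E_{P_i}\psi)^2.$$
An i.i.d. sample from $P$ thus maximizes the leading term. If $\lambda_\alpha\ne0$, every valid procedure has excess error of order at least $n^{-1/2}$ on such a sample. Appendix A.6 constructs federations with the same mixture and $\sigma_*=O(1/n)$. There Algorithm 1, with an accurate score, has excess error $O(n^{-2/3}\log n)$.

**Proposition 4.5.** The exponent $2/3$ is optimal. Fix $\delta$ and $\beta\le1/2$. There are $P$ satisfying Assumption 4.2, a tolerance $\alpha$ and $c>0$ with the following property. For all large even $n$, some federation with mixture $P$, $n_i=2$ and $\pi_i=2/n$ has
$$\inf_{\text{valid }\hat\phi}q_\beta(\hat\phi)\le R^*(\alpha')-cn^{-2/3}.$$

## 5 Extension to Different Scenarios

### 5.1 Tolerances at the Noise Level

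With small samples, $\alpha$ may be comparable to the standard error. Both sides of the constraint then matter, and there is a sharp transition.

**Theorem 5.1.** Fix $\delta$, and fix $P$ satisfying Assumption 4.2. Take a sequence of federations with mixture $P$, all $n_i\ge2$ and $w\to0$. Put $\sigma_0=\sigma(\phi^*_0)$. Suppose $\liminf\sigma_0^2/w>0$ and $\alpha/\sigma_0\to\tau\in(0,\infty)$.

(1) If $\tau>z_{\delta/2}$ and $\|f-\eta\|_\infty\to0$, Algorithm 1 with $h=w^{1/3}$ has $R(\hat\phi)\to R^*(0)$ in probability.

(2) If $\tau<z_{\delta/2}$, no sequence of valid procedures has $(R(\hat\phi)-R^*(0))_+\to0$ in probability.

If $\sigma_0^2=v/n$, the sample size needed to certify a small tolerance at vanishing cost is therefore $(1+o(1))\,z_{\delta/2}^2\,v/\alpha^2$.

### 5.2 Clients with a Single Record

Theorem 4.1 covers clients with one record, but charges them a second moment in place of a variance. Some such loss is unavoidable.

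**Theorem 5.2.** Let $\delta<1/4$ and $\beta\le1/2$, and let $P$ satisfy Assumption 4.2 with $\lambda_\alpha\ne0$. Take $n$ clients with $n_i=1$ and $\pi_i=1/n$. There is $c>0$ such that, for all large $n$ and every valid procedure, some federation has the following properties.

(1) Its mixture $P'$ has $dP'/dP=1+O(n^{-1/2})$ and satisfies Assumption 4.2 with a constant independent of $n$.

(2) The right side of (5), at the fair Bayes classifier of $P'$, is $o(1/n)$.

(3) The procedure has $q_\beta(\hat\phi)\ge R^*_{P'}(\alpha)+cn^{-1/2}$.

With two records at each of the same clients, Corollary 4.4 gives excess error $o(n^{-1/2})$.

## 6 Conclusion

Distribution-free equality of opportunity costs $z_\delta+z_\beta$ within-client standard errors of tolerance, and one round of communication suffices to pay no more. The results are theoretical. The constant in the lower-order term of (6) is not optimized and is conservative at moderate sample sizes. A logarithmic gap remains in the remainder of (1). Exact constants for dependent clients, or for several simultaneous constraints such as equalized odds, are left open.

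## Appendix A. Proofs

We use two published inequalities. Let $T$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with $\operatorname{Var}T=v$.

- **Bernstein** (Boucheron et al., 2013, Theorem 2.10): $\mathbb P(T>\sqrt{2vx}+bx/3)\le e^{-x}$. This follows from a bound on the moment generating function. By Jensen's inequality it therefore also holds for an average of such sums, each of variance at most $v$.
- **Berry–Esseen** (Shevtsova, 2010): $\sup_x|\mathbb P(T>x\sqrt v)-\bar\Phi(x)|\le0.56\,b/\sqrt v$.

### A.1 Proof for Propositions 3.2 and 3.3

Both $\|g\|_n$ and $(\mathbb E\|g\|_n^2)^{1/2}$ are seminorms, and
$$\|g\|_n^2\le2w\,\hat{\mathbb E}g^2,\qquad\mathbb E\|g\|_n^2\le w\,\mathbb Eg^2.$$
The map $\phi\mapsto\psi_\phi$ is linear, with $\mathbb E\psi_\phi^2=\sum_a\operatorname{Var}(\phi\mid I_a=1)/\rho_a$, and the same holds with hats. Hence
$$\sigma(\phi)^2\le\frac1{2m},\quad\hat\sigma(\phi)^2\le\frac1{\hat m},\quad|\sigma(\phi)-\sigma(\phi')|\le\sqrt{\frac{d(\phi,\phi')}m},\quad|\hat\sigma(\phi)-\hat\sigma(\phi')|\le\sqrt{\frac{2\hat d(\phi,\phi')}{\hat m}}.\tag{8}$$

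*Proof of Proposition 3.2.* By monotonicity of the path, $x:=\hat\Delta(\phi_s)-\hat\Delta(\phi_t)$ equals $\hat d(\phi_s,\phi_t)$. By (8), $|z|\,|\hat\sigma(\phi_t)-\hat\sigma(\phi_s)|\le2\hat r\sqrt x\le x+\hat r^2$. ∎

*Proof of Proposition 3.3.* Take $\lambda=\rho_1t$ if $t\ge0$, and $\lambda=\rho_0\kappa t$ otherwise. For one group, $c_a(t)=c_a^\lambda$. For the other, $|c_a(t)-c_a^\lambda|\le h+r$, because $x\mapsto1/(2+e^x)$ is $\frac18$-Lipschitz. Thus $\phi_t=\phi^\lambda$ outside the strip $|\eta-c_A^\lambda|\le\epsilon$, which gives the bound on $d$.

Next, $\sum_a\rho_a/c_a^\lambda=2(\rho_0+\rho_1)\le2$. So $c_a^\lambda\ge\rho/2$, and $\eta\ge\rho/4$ on the strip. The part of the strip in group $a$ therefore has probability at most $4\rho_aF(2\epsilon)/\rho$. By (2),
$$\Gamma_\lambda(\phi_t)\le\sum_a\frac{\epsilon}{c_a^\lambda}\cdot\frac{4\rho_aF(2\epsilon)}{\rho}\le\zeta.\qquad∎$$

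### A.2 Auxiliary lemmas

The first lemma is a Cramér-type bound. Its proof combines tilting with Berry–Esseen, as in Talagrand (1995).

**Lemma A.1.** Let $T$ be a sum of independent variables, each confined to an interval of length $b$, with $\mathbb ET=0$ and $\operatorname{Var}T\le\sigma^2$. For $z\ge0$,
$$\mathbb P\big(T>\sigma z+5b(z+2)^2\big)\le\bar\Phi(z).$$

*Proof.* By scaling, we may assume $\operatorname{Var}T=\sigma^2=1$. Let $\varphi$ be the standard normal density.

Suppose $b(z+2)^2\ge1/2$. Bernstein's inequality gives
$$\mathbb P\big(T>z+2+b(z+2)^2/6\big)\le e^{-(z+2)^2/2}\le\varphi(z+1)\le\bar\Phi(z).$$
Since $2\le4b(z+2)^2$, the claim follows.

Otherwise put $y=z+4b$, so that $y\le z+2$ and $by\le1/4$. The function $\Lambda(\theta)=\log\mathbb Ee^{\theta T}$ satisfies $|\Lambda'''|\le b\Lambda''$, hence
$$e^{-b|\theta|}\le\Lambda''(\theta)\le e^{b|\theta|}.\tag{9}$$
By continuity there is $\theta\in[y,5y/4]$ with $\theta e^{-b\theta/2}=y$. Then $b\theta\le5/16$. With $v=\Lambda''(\theta)^{1/2}$, (9) gives $v\ge0.85$, $\theta v\ge y$, and
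$$\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta s\Lambda''(s)\,ds\ge\frac{y^2}2,\qquad\Lambda'(\theta)\le ye^{3b\theta/2}\le y+2.5by^2\le z+5b(z+2)^2.$$
The function $g(x)=e^{-\theta vx}\mathbb 1\{x>0\}$ has total variation $2$, and its standard normal mean is at most $e^{y^2/2}\bar\Phi(y)$. Applying Berry–Esseen under the tilted law $\mathbb P_\theta$, we get
$$\mathbb P(T>\Lambda'(\theta))=e^{\Lambda(\theta)-\theta\Lambda'(\theta)}\,\mathbb E_\theta\, g\Big(\frac{T-\Lambda'(\theta)}v\Big)\le\bar\Phi(y)+\frac{1.12b}ve^{-y^2/2}\le\bar\Phi(y)+4b\varphi(y)\le\bar\Phi(z).\qquad∎$$

Let $T(\phi)=\hat{\mathbb E}\psi_\phi$, and let $G_0$ be the event that $|\hat\rho_a/\rho_a-1|\le1.5r$ for both $a$. The next lemma holds for any $\ell\ge4$.

**Lemma A.2.** If $r>1/10$, then $\mathbb P(\hat m\ge120\ell)\le e^{-\ell}$. If $r\le1/10$, then $\mathbb P(G_0^c)\le4e^{-\ell}$, and the following hold for each fixed $\phi$.

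(a) For $0\le z\le\sqrt{2\ell}$ and either sign, $\mathbb P(\pm T(\phi)>z\sigma(\phi)+60r^2)\le\bar\Phi(z)$.

(b) There is an event $G(\phi)$ of probability at least $1-6e^{-\ell}$ such that, on $G_0\cap G(\phi)$,
$$|\hat\Delta(\phi)-\Delta(\phi)|\le1.8r,\qquad|\hat\Delta(\phi)-\Delta(\phi)-T(\phi)|\le3r^2,\qquad\sqrt{2\ell}\,|\hat\sigma(\phi)-\sigma(\phi)|\le16r^2.$$

*Proof.* For $|g|\le1$ with range of length at most $1$ containing $0$, the sum $\hat{\mathbb E}[gI_a]/\rho_a$ has centered terms bounded by $1/m$. Its variance is at most $\mathbb E[g^2\mid I_a=1]/m$.

Take $g=I_a$. By Bernstein's inequality, each one-sided deviation of $\hat\rho_a/\rho_a$ from $1$ exceeds $\sqrt2r+r^2/3$ with probability at most $e^{-\ell}$. This bounds $\mathbb P(G_0^c)$. If $m<100\ell$, the same bound for the smaller group gives $\hat m\le m+\sqrt{2m\ell}+\ell/3<120\ell$.

Part (a) is Lemma A.1 with $b=2/m$, since $(z+2)^2\le6\ell$.

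For (b), take $g=\phi-\mu_a$. Outside probability $4e^{-\ell}$, both variables $N_a=\hat{\mathbb E}[(\phi-\mu_a)I_a]/\rho_a$ satisfy $|N_a|\le r/\sqrt2+r^2/3$. We have $\hat\mu_a-\mu_a=N_a\rho_a/\hat\rho_a$. On $G_0$, this gives $|\hat\mu_a-\mu_a|\le0.9r$ and $|\hat\mu_a-\mu_a-N_a|\le1.5r^2$. Since $T(\phi)=N_1-N_0$, the first two bounds follow.

On $\{I_a=1\}$ we also have
$$|\hat\psi_\phi-\psi_\phi|=\frac{|\mu_a-\hat\mu_a+(\phi-\mu_a)(1-\hat\rho_a/\rho_a)|}{\hat\rho_a}\le\frac{2.4r}{\hat\rho_a}.$$
Hence $\|\hat\psi_\phi-\psi_\phi\|_n\le4.8r/\sqrt{\hat m}\le6\sqrt\ell/m$.

It remains to bound a sample standard deviation, in the manner of Maurer and Pontil (2009). We use Hoeffding's (1963) pairing argument. Form $\lfloor n_i/2\rfloor$ disjoint pairs at each client. Assign to a pair $(Z,Z')$ the term
$$\frac{\pi_i^2\,(\psi_\phi(Z)-\psi_\phi(Z'))^2}{2n_i\lfloor n_i/2\rfloor},$$
and to a single-record client the term $\pi_i^2\psi_\phi(Z_{i1})^2$. These terms are independent and lie in $[0,B]$, where $B=6/m^2$. Their sum has mean $\sigma^2=\sigma(\phi)^2$ and variance at most $B\sigma^2$. Its average over all pairings is $\|\psi_\phi\|_n^2$. So, outside probability $2e^{-\ell}$,
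$$\big|\|\psi_\phi\|_n^2-\sigma^2\big|\le\sigma\sqrt{2B\ell}+B\ell/3.$$
This implies $|\|\psi_\phi\|_n-\sigma|\le2\sqrt{B\ell}\le5\sqrt\ell/m$. Finally, $11\sqrt2<16$. ∎

The next lemma lets us treat $\kappa$ as fixed. Call $\kappa$ *admissible* if $|\log(\kappa/\kappa^*)|\le h+3.1r$, and put $J=1+6.2r/h$.

**Lemma A.3.** Let $r\le1/10$. Suppose that for each admissible $\kappa$ there are at most three fixed classifiers and an event $B_\kappa$, with $\mathbb P(B_\kappa)\le p$, as follows. The algorithm run with $\kappa$ has a given property whenever $G_0$ and the events $G(\phi)$ of these classifiers hold and $B_\kappa$ does not. Then Algorithm 1 has the property with probability at least $1-Jp-\delta h^2$.

*Proof.* On $G_0$, $\log(\hat\rho_1/\hat\rho_0)$ is within $3.1r$ of $\log\kappa^*$. So the selected $\log\kappa$ lies in
$$(U+h\mathbb Z)\cap(\log\kappa^*-3.1r-h,\ \log\kappa^*+3.1r].$$
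This set is independent of the data, and its expected size is $J\le2/h$. Take a union bound given $U$, and then average. The failure probability is at most $4e^{-\ell}+J(p+18e^{-\ell})\le Jp+\delta h^2$. ∎

Whenever the algorithm passes Step 1, $\hat\delta/2\ge\delta h/8\ge e^{-\ell}$. Hence $\hat z\le\sqrt{2\ell}$, and by (8), $\hat z\hat\sigma(\phi_t)+120\hat r^2\le W$ for all $t$. For $r\le1/10$, on $G_0$,
$$r^2/1.15\le\hat r^2\le r^2/0.85,\qquad1.8r\le W.\tag{10}$$

**Lemma A.4.** Suppose Step 1 is passed, $\alpha\ge2W$ and $\hat\Delta(\phi_0)\ge-W$. If $s\ge0$ satisfies $\hat\Delta(\phi_s)+\hat z\hat\sigma(\phi_s)+120\hat r^2\le\alpha$, then $\hat t$ exists and lies in $[0,s]$.

*Proof.* Every $t$ with $|\hat\Delta(\phi_t)|\le W$ is in $K$. So if $\hat\Delta(\phi_0)\le0$, then $\hat t=0$. Otherwise the search is over $t\ge0$. Either $\hat\Delta(\phi_s)\ge0$, so that $s\in K$, or $\hat\Delta(\phi_t)$ has a zero in $(0,s)$, which lies in $K$. ∎

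### A.3 Proof for Theorem 4.1(1)

The zero classifier is fair. By Lemma A.2 we may therefore assume $r\le1/10$, and consider only outcomes where $\hat t$ exists.

Fix an admissible $\kappa$. Assume $\Delta(\phi_0)\ge0$; the other case is the mirror image. Fix points $t_\pm$ with $\Delta(\phi_{t_\pm})=\pm\alpha$. If one of them does not exist, the corresponding violation is impossible. Work on $G_0\cap G(\phi_0)\cap G(\phi_{t_+})\cap G(\phi_{t_-})$.

If $\Delta(\hat\phi)>\alpha$, then $\hat t<t_+$. Proposition 3.2, (6) and (10) give
$$\hat\Delta(\phi_{t_+})+\hat z\hat\sigma(\phi_{t_+})\le\alpha-119\hat r^2\le\Delta(\phi_{t_+})-103r^2.$$
By Lemma A.2(b), it follows that
$$-T(\phi_{t_+})\ge\hat z\sigma(\phi_{t_+})+84r^2.\tag{11}$$
In the same way, using Proposition 3.2 with $z=-\hat z$, the violation $\Delta(\hat\phi)<-\alpha$ implies
$$T(\phi_{t_-})\ge\hat z\sigma(\phi_{t_-})+84r^2.\tag{12}$$

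Let $p=\delta(1-h)/J$. By (10), $\hat\delta\le p$. There are two cases, and which one holds is not random.

*Case 1: $\alpha<3W$ throughout $G_0$.* Then $\hat z\ge z_{p/2}$. By Lemma A.2(a), each of (11) and (12) implies an event of probability at most $p/2$.

*Case 2: $\alpha\ge3W$ somewhere on $G_0$.* By (10), $W$ varies over $G_0$ by a factor less than $3/2$. So $\alpha\ge2W$ throughout $G_0$. We have $\hat\Delta(\phi_0)\ge-W$ and $\hat\Delta(\phi_{t_-})\le-\alpha+W\le0$. Lemma A.4 gives $\hat t\le t_-$, so $\Delta(\hat\phi)\ge-\alpha$. Only (11) remains. Since $\hat z\ge z_p$, it implies an event of probability at most $p$.

In both cases Lemma A.3 bounds the failure probability by $\delta(1-h)+\delta h^2\le\delta$. ∎

### A.4 Proof for Theorem 4.1(2)

Write $F=F(2\epsilon)$. Covering $[0,1]$ by intervals of length $2\epsilon$ shows that $F\ge\min(\epsilon,1)$. If $\epsilon>\rho/4$, then (7) is trivial for $C\ge16$. So assume $\epsilon\le\rho/4$, which gives $F\ge\max(h,r)$.

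The hypothesis on $\alpha$ gives $r<0.049$. By (10), on $G_0$ the algorithm passes Step 1 and $\alpha\ge3W$. Define the nonrandom quantities
$$\bar z=z_{\delta(1-h)/(1+8r/h)},\qquad x=z_{\beta(1-h)/J},$$
$$\bar\sigma=\min\Big\{\sigma_*+\sqrt{19F/m},\ \frac1{\sqrt{2m}}\Big\},\qquad\alpha''=\alpha-(\bar z+x)\bar\sigma-221r^2.$$
Both $\bar z$ and $x$ are at most $\sqrt{2\ell}$, and $\hat z\le\bar z$ on $G_0$. Thus $\alpha-\alpha''\le2r+221r^2\le\min(\alpha,13r)$, and $0\le\alpha''\le\alpha'$.

Fix an admissible $\kappa$, and again assume $\Delta(\phi_0)\ge0$. Let $s$ be the least $t\ge0$ with $\Delta(\phi_t)\le\alpha''$.

*Step 1: $\sigma(\phi_s)\le\bar\sigma$.* Let $\lambda$ be associated with $s$ by Proposition 3.3.

If $s=0$, then $\lambda=0$ and $|\Delta(\phi^0)|\le\alpha+2F$. Hence $d(\phi^0,\phi^*_\alpha)\le2F$.

If $s>0$, then $\Delta(\phi_s)=\alpha''$, so $|\Delta(\phi^\lambda)-\alpha''|\le2F$. Since $\Delta(\phi^0)\ge\Delta(\phi^\lambda)$, we have $\Delta(\phi_\alpha^*)\in[\alpha''-2F,\alpha]$. Hence $d(\phi^\lambda,\phi^*_\alpha)\le4F+13r$.

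In either case $d(\phi_s,\phi_\alpha^*)\le19F$, and (8) gives the claim.

*Step 2: the search stops by $s$.* Work on $G_0\cap G(\phi_0)\cap G(\phi_s)$, outside the event $B_\kappa=\{T(\phi_s)>x\bar\sigma+60r^2\}$. By Lemma A.2(a), $\mathbb P(B_\kappa)\le\beta(1-h)/J$. By Lemma A.2(b) and (10),
$$\hat\Delta(\phi_s)+\hat z\hat\sigma(\phi_s)+120\hat r^2\le(\alpha''+x\bar\sigma+63r^2)+(\bar z\bar\sigma+16r^2)+142r^2=\alpha.$$
Lemma A.4 gives $\hat t\in[0,s]$.

*Step 3: the error.* Now let $\lambda\ge0$ be associated with $\hat t$. By (2) and Proposition 3.3,
$$R(\hat\phi)\le R^*(\alpha'')+\lambda\big(\Delta(\phi^*_{\alpha''})-\Delta(\hat\phi)\big)+\zeta.$$
If $\hat t=0$, then $\lambda=0$. Otherwise $\Delta(\hat\phi)\ge\Delta(\phi_s)=\alpha''$. So $R(\hat\phi)\le R^*(\alpha'')+\zeta$. By Lemma A.3, this holds with probability at least $1-\beta(1-h)-\delta h^2\ge1-\beta$.

*Step 4: from $\alpha''$ to $\alpha'$.* The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. So $z_{p/k}\le z_p+1.3\log k$ for $p\le1/2$ and $k\ge1$. Consequently $\bar z+x\le z_\delta+z_\beta+C(h+r/h)$, and
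$$\alpha'-\alpha''\le C\Big(\frac{h+r/h}{\sqrt m}+r\sqrt F+r^2\Big)\le C'\Big(r\sqrt F+\frac{r^2}h\Big).$$
Since $R^*$ is $1$-Lipschitz, (7) follows. ∎

### A.5 Proof for Theorem 4.3 and Corollary 4.4

We first show that, under Assumption 4.2,
$$\Gamma_\lambda(\phi)\ge\frac{\rho}{16L}\,d(\phi,\phi^\lambda)^2.\tag{13}$$
Let $d_a=\mathbb E[|\phi-\phi^\lambda|\mid I_a=1]$. Since $c_a^\lambda\le1$, (2) gives $\Gamma_\lambda(\phi)\ge\sum_a\rho_as_a(d_a-2Ls_a)$ for any $s_a\ge0$. Choosing $s_a=d_a/(4L)$ proves (13).

**Lemma A.5.** Let all $n_i\ge2$, and fix a classifier $\phi^\circ$ with $\sigma:=\sigma(\phi^\circ)\ge w^{2/3}$. Put $b=2/(m\sigma)$ and $V=T(\phi^\circ)/\sigma$. Define a federation by
$$dQ_{u,i}\propto\exp(uw_i\psi_{\phi^\circ}/\sigma)\,dP_i,$$
with data law $\mathbb Q_u$ and disparity $\Delta_u$. For $|u|\le u_0$ and $w$ small, with constants depending only on $u_0$ and $\rho$:

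(a) $d\mathbb Q_u/d\mathbb P=e^{uV-\Lambda(u)}$ with $\Lambda(u)=u^2/2+O(b)$, and $\sup_x|\mathbb Q_u(V>x)-\bar\Phi(x-u)|=O(b)$.

(b) For every $\phi$, $\ \Delta_u(\phi)=\Delta(\phi)+u\sigma+O\big(\sqrt{w\,d(\phi,\phi^\circ)}+w\big)$.

*Proof.* The variable $V$ has mean $0$ and variance $1$. Its summands have ranges of length at most $b=O(w^{1/3})$. By (9), under $\mathbb Q_u$ it has mean $u+O(b)$ and variance $1+O(b)$. So (9) and Berry–Esseen give (a).

For (b), write $\psi=\psi_{\phi^\circ}$ and $\langle g,g'\rangle=\sum_i(\pi_i^2/n_i)\operatorname{Cov}_{P_i}(g,g')$. Let $\theta_i=uw_i/\sigma$. The range of $\theta_i\psi$ has length at most $1$ for small $w$. For $|g|\le1$, Taylor's theorem therefore gives
$$\mathbb E_{Q_{u,i}}g=\mathbb E_{P_i}g+\theta_i\operatorname{Cov}_{P_i}(g,\psi)+O(\theta_i^2\operatorname{Var}_{P_i}\psi).$$
Summing with weights $\pi_i$, the mixture mean of $g$ changes by $(u/\sigma)\langle g,\psi\rangle+O(w)$. This is $O(\sqrt w)$ by Cauchy–Schwarz. Apply this to $g=I_a$ and $g=(\phi-\mu_a(\phi))I_a$, and take ratios:
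$$\Delta_u(\phi)-\Delta(\phi)=(u/\sigma)\langle\psi_\phi,\psi\rangle+O(w).$$
Finally, $\langle\psi,\psi\rangle=\sigma^2$, and $|\langle\psi_\phi-\psi,\psi\rangle|\le\sigma\sqrt{d(\phi,\phi^\circ)/m}$ as in (8). ∎

*Proof of Theorem 4.3.* It suffices to find an event of probability greater than $\beta$ on which $R(\hat\phi)\ge R^*(\alpha')-Cw^{2/3}$. Enlarging $C$, we may assume $w$ is small. If $\sigma_*<w^{2/3}$, the event that $\hat\phi$ is fair will do, because $R^*$ is $1$-Lipschitz and $1-\delta>\beta$.

Otherwise, exchange the groups if necessary so that $\lambda':=\lambda_{\alpha'}\ge0$. Apply Lemma A.5 with $\phi^\circ=\phi^*_\alpha$, and set
$$u=z_\delta+z_\beta-2C_1b,\qquad x=z_\beta-C_1b.$$
For $C_1$ large and then $w$ small, we have $u>0$, and part (a) gives
$$\mathbb Q_u(V>x)\le1-\delta,\qquad\mathbb P(V>x)>\beta.$$
Let $E=\{|\Delta_u(\hat\phi)|\le\alpha\}$. Validity at the tilted federation gives $\mathbb Q_u(E)\ge1-\delta$. The ratio $d\mathbb P/d\mathbb Q_u$ decreases in $V$. With $k$ its value at $V=x$, the Neyman–Pearson argument gives
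$$\mathbb P(E)-\mathbb P(V>x)\ge k\big(\mathbb Q_u(E)-\mathbb Q_u(V>x)\big)\ge0.$$
Hence $\mathbb P(E)>\beta$.

Put $d'=d(\hat\phi,\phi^*_{\alpha'})$. Then $d(\hat\phi,\phi^*_\alpha)\le d'+\alpha-\alpha'=d'+O(\sqrt w)$. On $E$, part (b) and $b\sigma_*=O(w)$ give
$$\Delta(\hat\phi)\le\alpha'+O\big(\sqrt{wd'}+w^{3/4}\big).$$
By (2) and (13),
$$R(\hat\phi)-R^*(\alpha')=\Gamma_{\lambda'}(\hat\phi)+\lambda'\big(\alpha'-\Delta(\hat\phi)\big)\ge\frac{\rho\,d'^2}{16L}-O\big(\sqrt{wd'}+w^{3/4}\big).$$
The right side is at least $-O(w^{2/3})$ for every $d'\ge0$. ∎

*Proof of Corollary 4.4.* With $h=w^{1/3}$ we have $r^2=O(w\log(1/w))$. So the hypotheses of Theorem 4.1(2) hold for small $w$. Insert $F(2\epsilon)\le2L\epsilon$ into (7), and use $r\sqrt{\epsilon_0}\le\epsilon_0^2+r^{4/3}$. This proves the first claim. For the second, take $f=\eta$ and combine with Theorem 4.3. ∎

### A.6 Proof for Proposition 4.5

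We first describe *sorted federations*. Take a partition of the record space into $k$ cells. Cut $[0,1]$ into consecutive intervals whose lengths are the cell probabilities, and separately into $n/2$ equal intervals. Give client $i$ the mixture of the laws $P(\cdot\mid\text{cell})$, weighted by the overlaps with the $i$-th equal interval.

The overall mixture is $P$, and at most $k-1$ clients meet more than one cell. So for bounded $k$, we have $\sigma(\phi)=O(1/n)$ whenever $\psi_\phi$ is constant on cells. The level sets of $(A,Y,\phi_\alpha^*)$ give the federations mentioned after Corollary 4.4.

Now let $A$ be a fair coin and $\eta=X\in[0,1]$, where $X$ has density $1$ in group $0$ and $2x$ in group $1$. Then $L=3$ and $\Delta(\phi^0)=1/8$. With $\alpha=1/16$, we have $\lambda_\alpha>0$ and $c_*:=c_1^{\lambda_\alpha}\in(1/2,1)$.

Let $s=\gamma n^{-1/3}$ and $H=\{A=1,|X-c_*|\le s\}$. Sort by the cells $H\cap\{Y=0\}$, $H\cap\{Y=1\}$, and the level sets of $(A,Y,\phi_\alpha^*)$ outside $H$. Order $ns$ clients lie inside $H\cap\{Y=1\}$. At each of them, $\psi_{\phi^*_\alpha}$ has variance bounded away from zero. So $\sigma_*^2\gtrsim s/n$, and (3) gives
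$$R^*(\alpha')\ge R^*(\alpha)+c_1\sqrt\gamma\,n^{-2/3}.$$

Let $\phi'$ equal $\phi_\alpha^*$ outside $H$. On $H$, let it be the constant that makes $\Delta(\phi')=\alpha-(\log n)^2/n$, which exists for large $n$. Then $\sigma(\phi')=O(1/n)$, and (2) gives
$$R(\phi')\le R^*(\alpha)+C_2\gamma^2n^{-2/3}+(\log n)^2/n.$$
The constants $c_1$ and $C_2$ do not depend on $\gamma$.

Take $\ell=\log n$. Consider the procedure that outputs $\phi'$ if $\hat m\ge120\ell$ and
$$|\hat\Delta(\phi')|+\sqrt{2\ell}\,\hat\sigma(\phi')+120\hat r^2\le\alpha,$$
and outputs $0$ otherwise. By Lemma A.2 and (10), it is unfair with probability at most $12/n$ at any federation, so it is valid for large $n$.

At our federation, the estimation error and the margin are both $O(\log n/n)$ with probability at least $1-12/n$. The procedure then outputs $\phi'$, so $q_\beta\le R(\phi')$. Choose $\gamma$ with $C_2\gamma^2<c_1\sqrt\gamma/2$. ∎

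### A.7 Proof for Theorem 5.1

(1) Fix an admissible $\kappa$. Fix points $t_0$ and $t_\pm$ where $\Delta(\phi_t)$ equals $0$ and $\pm(\alpha+2r)$, omitting $t_\pm$ if they do not exist. Work on $G_0$ and the corresponding events $G(\phi)$, as Lemma A.3 permits with $p=0$.

Proposition 3.3 gives $d(\phi_{t_0},\phi_0^*)\le4F(2\epsilon)\to0$. The searched side contains a zero $t_1$ of $\hat\Delta(\phi_t)$, and $\hat d(\phi_{t_0},\phi_{t_1})=|\hat\Delta(\phi_{t_0})|\le1.8r$. By (8) and Lemma A.2, $\hat\sigma(\phi_{t_1})=\sigma_0+o(\sqrt w)$.

Also $\hat z\le z_{\delta/2}+o(1)$ and $\hat r^2=o(\sqrt w)$. So eventually $t_1\in K$, and $\hat t$ exists.

Since $\hat\Delta(\phi_{t_+})>\alpha$ and $\hat\Delta(\phi_{t_-})<-\alpha$, we have $t_+<\hat t<t_-$. Hence $|\Delta(\hat\phi)|\le\alpha+2r$. By (2), (3) and Proposition 3.3, $|R(\hat\phi)-R^*(0)|\le\alpha+2r+\zeta\to0$.

(2) Suppose such procedures exist. Apply Lemma A.5 with $\phi^\circ=\phi_0^*$ and a fixed $u$. The likelihood ratio has bounded second moment $e^{\Lambda(2u)-2\Lambda(u)}$. So $(R(\hat\phi)-R^*(0))_+\to0$ in $\mathbb Q_u$-probability as well.

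With $\mathbb Q_u$-probability at least $1-\delta-o(1)$, we thus have both $|\Delta_u(\hat\phi)|\le\alpha$ and $R(\hat\phi)\le R^*(0)+o(1)$. On this event $\Delta(\hat\phi)=O(\sqrt w)$. Then (2) and (13) give $d(\hat\phi,\phi_0^*)=o(1)$, and Lemma A.5(b) yields
$$|\Delta(\hat\phi)/\sigma_0+u|\le\tau+o(1).$$

Choose $\tau<\tau'<z_{\delta/2}$, and let $u_j=2\tau'j$ for $j=1,\dots,k$. The events $E_j=\{|\Delta(\hat\phi)/\sigma_0+u_j|<\tau'\}$ are disjoint. Let $M_j$ be the event that $\mathbb Q_{u_j}$ has the largest of the $k$ likelihoods. Then
$$k(1-\delta)-o(1)\le\sum_j\mathbb Q_{u_j}(E_j)\le\mathbb E\max_j\frac{d\mathbb Q_{u_j}}{d\mathbb P}\le\sum_j\mathbb Q_{u_j}(M_j).$$
For $1<j<k$, comparison with $j\pm1$ shows that $M_j$ implies $|V-u_j|\le\tau'+o(1)$. Lemma A.5(a) now gives
$$k(1-\delta)\le2+(k-2)\big(1-2\bar\Phi(\tau')\big).$$
This fails for large $k$, because $2\bar\Phi(\tau')>\delta$. ∎

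### A.8 Proof for Theorem 5.2

Assume $\lambda_\alpha>0$, and write $\phi^*=\phi^*_\alpha$. Then $\Delta(\phi^*)=\alpha\in(0,1)$, so $\operatorname{Var}_P\psi_{\phi^*}>0$.

Use the level sets of $(A,Y,\phi^*)$ as cells. Draw one cell per client, independently and with its $P$-probability, and let $P_i=P(\cdot\mid\text{cell})$. Averaged over this draw, the data are i.i.d. from $P$. Primes denote quantities under the realized mixture $P'$.

Let $H$ be the event that all cell frequencies are within $M/\sqrt n$ of their probabilities and that $\Delta'(\phi^*)\le\alpha-1/(M\sqrt n)$. By the central limit theorem, the limiting probability of $H$ tends to $1/2$ as $M\to\infty$. Fix $M$ so that $\mathbb P(H)>2\delta$ for large $n$. All estimates below are uniform on $H$.

We have $dP'/dP=1+O(n^{-1/2})$, and this ratio is constant on cells. On each level set of $(A,\phi^*)$, $\eta'$ is therefore an increasing function of $\eta$ with derivative $1+o(1)$. This proves (1).

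Uniformly in $\phi$, both $R'-R$ and $\Delta'-\Delta$ are $O(n^{-1/2})$, and
$$(\Delta'-\Delta)(\phi)=(\Delta'-\Delta)(\phi^*)+O\big(n^{-1/2}d(\phi,\phi^*)\big).\tag{14}$$
In particular, $R^*_{P'}-R^*=O(n^{-1/2})$ at the tolerances $\alpha$ and $1$. By (2) and (13),
$$R(\phi)\le R^*(\alpha)+O(n^{-1/2})\ \text{ and }\ \Delta(\phi)\le\alpha+O(n^{-1/2})\quad\Longrightarrow\quad d(\phi,\phi^*)=O(n^{-1/4}).\tag{15}$$
This applies to the fair Bayes classifier of $P'$. Since $\psi'_{\phi^*}$ is constant on cells, the seminorm bound behind (8) proves (2).

By (13), $R^*(\alpha)>R^*(1)$. Hence (3) gives $|\lambda'_\alpha|\ge R^*_{P'}(\alpha)-R^*_{P'}(1)\ge c_0$ for a constant $c_0>0$. Put $c=c_0/(3M)$.

We claim that no classifier that is fair under $P$ has $R'(\phi)\le R^*_{P'}(\alpha)+c/\sqrt n$. For such a classifier, (15) and (14) would give $0<\Delta'(\phi)\le\alpha-1/(2M\sqrt n)$. Then (3) would give $R'(\phi)\ge R^*_{P'}(\alpha)+c_0/(2M\sqrt n)$, a contradiction.

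If property (3) failed at every federation in $H$, the procedure would therefore be unfair on i.i.d. data from $P$ with probability at least $(1-\beta)\mathbb P(H)>\delta$. This contradicts validity. ∎

## Appendix B. Comparison to FedFaiREE and Other Related Works

Theorem 4.2 of Yin et al. (2024) and our results use the same mixture model, the same fairness notion and the same hypothesis $|f-\eta|\le\epsilon_0$. We state independence across clients explicitly; their argument uses it through independent Beta variables and products over clients. Our algorithm differs from theirs and randomizes on one score bin per group. For equally weighted records and a bounded density, the guarantees compare as follows.

| | Yin et al., Theorem 4.2 | This paper |
|---|---|---|
| Fairness confidence | $(1-\delta)^N$ | $1-\delta$ |
| Sampling term | at least of order $(\min_in_i)^{-1/2}$ | at most $(z_\delta+z_\beta)\sigma_*=O(n^{-1/2})$, plus $O(n^{-2/3}\log n)$ |
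| Score error | order $\epsilon_0$ | order $\epsilon_0^2$ |
| Assumption on approximate quantiles | required | none |
| Lower bound | none | matching, at each federation with all $n_i\ge2$ |

Hou and Zhang (2024) treat more fairness notions than we do, as well as group-blind prediction. For group-aware equality of opportunity, their setting is the case $S=1$. Their fairness margin is a distribution-independent multiple of $n_{(0)}^{-1/2}+n_{(1)}^{-1/2}$, where $n_{(a)}$ counts the positives in group $a$, and their optimality is minimax up to logarithms. Already for $S=1$, Corollary 4.4 replaces the rate of this sampling term by its exact value at each distribution satisfying Assumption 4.2.
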